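# Superlogarithmic VC dimension of Graph Neural Networks with sigmoidal activation functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed Graph Neural Network (GNN) with piecewise polynomial activations, the Vapnik–Chervonenkis (VC) dimension is at most logarithmic in the number $N$ of nodes. For the logistic sigmoid and the hyperbolic tangent, Pfaffian function theory gives only a quadratic bound, and the discrepancy has been attributed to the proof technique. We show that the logarithmic bound is false for these activations. A two-layer $\mathsf{tanh}$ GNN with ten parameters has VC dimension at least $\log N\,(\log\log N)^{1/2-o(1)}$. Three layers attain the same rate on unattributed trees, also in terms of Weisfeiler–Lehman (WL) colors. For larger architectures, the lower bound is multiplied by the number of parameters and by the depth. The proofs rest on an elementary method for separating tensor networks, which also improves the exponent in the recent counterexample to the $\tau$-conjecture for Newton polygons from $1/4$ to $1/2-o(1)$. Finally, an upper bound $O((\log N)^{L-\varepsilon})$ for $L\ge2$ layers would imply $\mathsf{VP}\neq\mathsf{VNP}$.

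## 1 Introduction

A GNN applies the same weights at every node, so its number of parameters does not depend on the input graph. The number of examples needed to train it can still grow with the graph size. In the distribution-free setting, this growth is governed by the VC dimension.

Two very different estimates are known. For piecewise polynomial activations, Morris, Geerts, Tönshoff and Grohe [2] proved an upper bound logarithmic in the number of 1-WL colors, and hence in $N$. For Pfaffian activations, such as $\mathsf{tanh}$ and the logistic sigmoid $\mathsf{logsig}$, D'Inverno, Bianchini and Scarselli [1] proved the bound $O(\bar p^{\,4}N^2)$, where $\bar p$ is the number of parameters. They regarded the difference as a probable limitation of the available mathematics, and left lower bounds open. The question is therefore whether sigmoidal GNNs obey the same logarithmic law as ReLU GNNs.

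We prove that they do not. The contributions are the following.

- We give a superlogarithmic lower bound for a fixed two-layer GNN. We extend it to all sufficiently large depths and widths, where it exceeds the ReLU upper bound by a factor that diverges with $N$.
- We obtain the same rate on unattributed trees. The effect therefore does not depend on real numbers stored in the input, and it rules out a logarithmic bound in the number of colors.
- We give a short, self-contained construction of small sums of products of sparse polynomials with superpolynomially many sign changes. It improves the quantitative result of [13].
- We show that proving a sufficiently small polylogarithmic upper bound would settle Valiant's conjecture.

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 states the results, and Section 5 discusses their limits. All proofs are in Appendix A.

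## 2 Related Work

**Generalization bounds for GNNs —** The upper bounds in [1], and those in [4] for the original GNN model, use the method of Karpinski and Macintyre [3]. For piecewise linear activations and graphs with at most $u$ colors, the bound in [2] is $O(\bar pL\log(\bar pu))$, and its dependence on $u$ is tight. With no restriction on the graphs, even very small GNNs have infinite VC dimension [2, 5]. Margin bounds, such as [6], concern a different notion of capacity. A correspondence between GNNs and constant-depth arithmetic circuits is developed in [15].

**VC dimension —** Storing labels in the digits of the weights is the standard route to lower bounds [7], and simulating other units by sigmoids is also classical [8]. We use both devices. The new feature is that a bounded number of layers reads $\omega(\log N)$ bits from one weight. For transformers, a bound logarithmic in the input length holds for hard attention, and the softmax case is left open in [9]. The linear lower bound in [10] lets the positional encoding vary with the target function, so the number of adjustable quantities grows with the input.

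**Sums of products of sparse polynomials —** The real $\tau$-conjecture [11] and its version for Newton polygons [12] predicted polynomial bounds on the numbers of real roots and of vertices for such expressions. Frijio [13] disproved both. He represented $\sum_{a<2^n}(-1)^aX^aY^{a^2}$ in size $\exp O(n/(\log n)^{1/4})$ by iterating an identity on integer partitions. He also cites related constructions in preprints on 3-SAT and on limit cycles, which we know only through his account.

We take from [13] the target polynomial and its encoding as a tensor network by evaluation and interpolation. Our separation of the network is different and takes a single step. It uses interpolation on the central Hamming weights, an idea employed by Alman and Williams [14] for matrix rigidity.

## 3 Notation and basic concepts

**Graphs —** Graphs are finite, simple and undirected, and $\mathsf{ne}(v)$ is the neighborhood of $v$. Each node has an attribute $\boldsymbol\alpha(v)\in\mathbb R^q$. *Unattributed* means that $q=1$ and $\boldsymbol\alpha\equiv1$.

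**The 1-WL test —** The test first colors the nodes by their attributes. It then repeatedly refines each color by the multiset of neighboring colors. We write $C_0$ for the number of initial colors, and $C_1$ for the sum of the numbers of colors over the subsequent rounds, up to stabilization. A graph with $N$ nodes has $C_1\le N^2$.

**Graph Neural Networks —** We use the basic model of [1]. A GNN with activation $\sigma$, depth $L$ and width $d$ sets $\mathbf h_v^{(0)}=\boldsymbol\alpha(v)$ and computes

$$
\mathbf h_v^{(t)}=\sigma\Big(\mathbf W^{(t)}_{\rm comb}\mathbf h_v^{(t-1)}+\mathbf W^{(t)}_{\rm agg}\sum_{u\in\mathsf{ne}(v)}\mathbf h_u^{(t-1)}+\mathbf b^{(t)}\Big)\in\mathbb R^d,\qquad 1\le t\le L .
$$

Its output is $\sum_v\mathbf w\,\mathbf h_v^{(L)}+b$, and a graph is accepted when the output is positive. The coordinates of $\mathbf h_v^{(t)}$ are called *channels*. The number of parameters is

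$$\bar p=2dq+d+(L-1)(2d^2+d)+d+1.$$

**VC dimension —** A set of graphs is *shattered* if every labeling of it is realized by some choice of the parameters. We denote by $\mathsf{VCdim}_\sigma(L,d,q;N)$ the largest size of a shattered set of graphs with at most $N$ nodes each. Our bounds use the functions

$$
\Lambda(N)=\frac{\log N\,\sqrt{\log\log N}}{(\log\log\log N)^2},\qquad
\psi(n)=\frac{n(\log\log n)^2}{\sqrt{\log n}} .
$$

Logarithms are natural unless a base is shown. For fixed $c>0$,

$$
\psi(\lfloor c\Lambda(N)\rfloor)=(c+o(1))\log N. \tag{1}
$$

## 4 Theoretical results

### 4.1 Lower bounds based on the network hyperparameters

The logarithmic law already fails with two layers.

**Theorem 1.** *There is $c>0$ such that, for all large $N$,*

$$
\mathsf{VCdim}_{\mathsf{tanh}}(2,1,2;N)\ge c\,\Lambda(N),\qquad
\mathsf{VCdim}_{\mathsf{logsig}}(2,2,2;N)\ge c\,\Lambda(N).
$$

The $\mathsf{tanh}$ network has ten parameters. Only one of them varies in the proof, and the others equal $0$ or $1$. Since $\Lambda(N)/\log N\to\infty$, no bound of the form $f(L,d,q)\log N$ holds, whatever the function $f$.

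The gain persists as the architecture grows.

**Theorem 2.** *There are $c,C>0$ with the following property. If $\sigma\in\{\mathsf{tanh},\mathsf{logsig}\}$, $L,d\ge C$, $3\le q\le d$ and $N\ge L^2$, then*

$$
\mathsf{VCdim}_\sigma(L,d,q;N)\ge c\,\bar p\,L\,\Lambda(N).
$$

Table 1 compares this with the known upper bounds. For $N\ge\bar p$, it exceeds the ReLU upper bound by a factor $(\log\log N)^{1/2-o(1)}$.

| Activation function | Setting | Bound | Reference |
|---|---|---|---|
| Piecewise linear | general | $O(\bar pL\log(\bar pN))$ | [2] |
| $\mathsf{tanh}$, $\mathsf{logsig}$, $\mathsf{atan}$ | general | $O(\bar p^{\,4}N^2)$ | [1] |
| $\mathsf{tanh}$, $\mathsf{logsig}$ | $L=2$, $d=2$ | $\Omega(\Lambda(N))$ | Theorem 1 |
| $\mathsf{tanh}$, $\mathsf{logsig}$ | large $L$ and $d$ | $\Omega(\bar pL\Lambda(N))$ | Theorem 2 |
| $\mathsf{tanh}$, $\mathsf{logsig}$ | unattributed trees, $L=3$, $d=6$ | $\Omega(\Lambda(N))$ | Theorem 4 |

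*Table 1: Bounds on the VC dimension of message passing GNNs.*

Both theorems come from an algebraic result. Write $a_i$ for bit $i$ of an integer $a$.

**Theorem 3.** *Let $n$ be large, let $\chi_0,\dots,\chi_{n-1}\in\{\pm1\}$, and put $\chi(a)=\prod_i\chi_i^{a_i}$. There is an identity*

$$
D\sum_{a=0}^{2^n-1}\chi(a)X^aY^{a^2}=\sum_{i=1}^{k}\prod_{j=1}^{r}Q_{ij},\qquad Q_{ij}\in\mathbb Z[X,Y,Y^{-1}],
$$

*in which $k\le e^{O(\psi(n))}$ and every $Q_{ij}$ has at most $k$ terms. The positive integers $D$ and $r\le\log_2n$ depend only on $n$. All coefficients and exponents of the $Q_{ij}$ have absolute value less than $2^{n^2}$.*

The idea of the proof is as follows. The left side is the value of a tensor network with $O(n)$ binary wires, whose sites we place on a Hamming space with $J$ coordinates. Up to a correction of small rank, every translation of this space is a linear combination of translations that change about $\sqrt J$ coordinates. After this substitution, each term of the expansion has a coordinate that is changed by only about a $1/\sqrt J$ fraction of the wires. We cut that term along that coordinate, so different terms use different cuts.

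### 4.2 Lower bounds based on the 1-WL colors

Theorem 1 uses real attributes. One more layer recovers all the necessary numbers from node degrees.

**Theorem 4.** *Let $\sigma\in\{\mathsf{tanh},\mathsf{logsig}\}$, $L=3$ and $d=6$. On unattributed trees with at most $N$ nodes, the VC dimension is $\Omega(\Lambda(N))$. Consequently, on graphs with $C_0=1$ and $C_1\le C$, it is $\Omega(\Lambda(C))$.*

Thus the bound $O(C_1^2)$ of [1] cannot be replaced by the logarithmic bound of [2], even when there is a single initial color.

### 4.3 An obstacle to matching upper bounds

One might hope to repair the logarithmic law by slightly increasing its exponent. The next result, which adapts the argument of Koiran [11], shows what this would require. Here $\mathsf{VP}$ and $\mathsf{VNP}$ are Valiant's classes over $\mathbb R$. They coincide if and only if the permanent has arithmetic circuits of polynomial size.

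**Theorem 5.** *Fix $L\ge2$ and $\sigma\in\{\mathsf{tanh},\mathsf{logsig}\}$. If $\mathsf{VCdim}_\sigma(L,2,2;N)=O((\log N)^{L-\varepsilon})$ for some $\varepsilon>0$, then $\mathsf{VP}\ne\mathsf{VNP}$.*

In particular, a polylogarithmic upper bound with an exponent independent of the depth would prove Valiant's conjecture.

## 5 Discussion

Part of the difference between the bounds for piecewise polynomial and Pfaffian GNNs is real. Sigmoidal GNNs have a strictly larger order of growth in the graph size, even for very small architectures and purely combinatorial inputs.

We have not determined that order, and a wide gap remains between $\Lambda(N)$ and $N^2$. Our proofs use the exponential tails of the activation, so they do not cover $\mathsf{atan}$. They also leave open the cases of one layer with real attributes and of two layers without attributes.

As in [1], the results concern exact real arithmetic. The constructions rely on cancellations far beyond floating-point precision, and the extra factor grows slowly. We therefore report no experiments and make no claim about networks trained in practice.

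## A Proofs of the main results

### A.1 Results from the literature

Hoeffding's inequality states that a sum of at most $J$ independent fair bits deviates from its mean by more than $\rho$ with probability at most $2e^{-2\rho^2/J}$.

We also use polarization. Since $\tanh$ is odd, $r$ applications of the fundamental theorem of calculus give

$$
\sum_{S\subseteq[r]}\tanh\Big((-1)^{r-|S|}\sum_{j\in S}y_j\Big)
=y_1\cdots y_r\int_{[0,1]^r}\tanh^{(r)}\Big(\sum_js_jy_j\Big)\,ds. \tag{2}
$$

As $y\to0$, the integral tends to $\tau_r=\tanh^{(r)}(0)$. For odd $r$, this is a signed tangent number, and is nonzero.

Two further facts are needed only for Theorem 5.

- **Valiant's criterion** [16]. A family of multilinear polynomials in polynomially many variables belongs to $\mathsf{VNP}$ if its coefficients lie in $\{0,1\}$ and can be computed from the exponent vector in polynomial time.
- **Matrix products.** If $(P_n)\in\mathsf{VP}$ and $P_n$ is homogeneous of degree $\delta$, then $P_n$ is an entry of a product of $\delta$ square matrices of order $n^{O(\log n)}$ whose entries are linear forms. This is the formula bound of [17], followed by the standard conversion to a homogeneous algebraic branching program.

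### A.2 Proof of Theorem 3

Let $J=2^h$ be large, and put

$$
U=(\mathbb F_2^h)^J,\qquad K=|U|=J^J,\qquad \rho=\lceil\sqrt{2J\log J}\,\rceil .
$$

The elements of $U$ are called *sites*. For $\delta\in U$, let $|\delta|$ be the number of nonzero coordinates $\delta_j\in\mathbb F_2^h$. Fixing the value of one coordinate defines a *slice*. Each coordinate thus partitions $U$ into $J$ slices.

#### Replacing a translation by short translations

Given variables $(x_v)_{v\in U}$, write $\hat x_\xi=\sum_v(-1)^{\xi\cdot v}x_v$.

**Lemma 6.** *For every $c\in U$ there are a set $\Xi\subseteq U$ with $|\Xi|\le2K/J^4$, and integers $\alpha_\delta,\gamma_\xi$ of absolute value at most $K^2$, such that for all $u\in U$*

$$
Kx_{u+c}=\sum_{|\delta|\le2\rho}\alpha_\delta\,x_{u+\delta}+\sum_{\xi\in\Xi}\gamma_\xi(-1)^{\xi\cdot u}\hat x_\xi . \tag{3}
$$

*Proof.* Let $s(\xi)$ count the coordinates $j$ with $\xi_j\cdot c_j=1$, so that $(-1)^{\xi\cdot c}=(-1)^{s(\xi)}$. For uniform $\xi$, the number $s(\xi)$ is a sum of $|c|$ independent fair bits. Let $\Xi$ be the set where it differs from $|c|/2$ by more than $\rho$. Hoeffding's inequality gives the bound on $|\Xi|$.

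Put $s_0=\max(0,\lceil|c|/2-\rho\rceil)$ and

$$
P(s)=(-1)^{s_0}\sum_{i=0}^{2\rho}(-2)^i\binom{s-s_0}{i}.
$$

This polynomial takes integer values on $\mathbb Z$. By the binomial theorem, $P(s)=(-1)^s$ for the integers $s_0\le s\le s_0+2\rho$, which include $s(\xi)$ for every $\xi\notin\Xi$. For $0\le s\le J$ and large $J$, we have $|P(s)|\le2^{J+1}4^J\le K/2$.

Define

$$
\alpha_\delta=\sum_{\xi\in U}P(s(\xi))(-1)^{\xi\cdot\delta},\qquad
\gamma_\xi=(-1)^{s(\xi)}-P(s(\xi)).
$$

These integers satisfy the required bounds, and $\gamma_\xi=0$ outside $\Xi$. Since $s(\xi)=\sum_j(1-(-1)^{\xi_j\cdot c_j})/2$ and $\deg P\le2\rho$, the function $P(s(\xi))$ is a combination of characters $(-1)^{\xi\cdot\delta}$ with $|\delta|\le2\rho$. Hence $\alpha_\delta=0$ when $|\delta|>2\rho$.

Fourier inversion gives $Kx_{u+c}=\sum_\xi(-1)^{\xi\cdot u}(-1)^{s(\xi)}\hat x_\xi$. Substituting $(-1)^{s(\xi)}=P(s(\xi))+\gamma_\xi$ yields (3). ∎

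#### Separating a tensor network

Place $\lambda\ge1$ wires from $u$ to $v$ for every ordered pair of sites, including $u=v$. The set $\mathcal W$ of wires has size $m=\lambda K^2$. Let $\mathrm{out}(u)$ and $\mathrm{in}(u)$ be the wires leaving and entering $u$. Let $f_u$ and $g_u$ be arbitrary functions on the subsets of $\mathrm{out}(u)$ and of $\mathrm{in}(u)$, respectively, with values in a commutative ring $R$. The value of the network is

$$
Z=\sum_{S\subseteq\mathcal W}\ \prod_{u\in U}f_u(S\cap\mathrm{out}(u))\,g_u(S\cap\mathrm{in}(u)).
$$

An *elementary product* of a slice $B$ is a product $\prod_{u\in B}f_u(S_u)g_u(T_u)$, with arbitrary $S_u\subseteq\mathrm{out}(u)$ and $T_u\subseteq\mathrm{in}(u)$. A slice has $4^{m/J}$ elementary products.

**Lemma 7.** *The element $K^mZ$ is a sum of at most $\exp O\big(m(\log J)^{3/2}/\sqrt J\big)$ products of $J$ factors. Each factor is an integer combination of the elementary products of one slice, with coefficients of absolute value at most $K^{9m}$.*

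*Proof.* **Step 1: a polynomial formulation.** Give each wire $e$ a commuting variable $x_e$, and say that it is *located* at the site which $e$ enters. Put

$$
F_u=\sum_{S\subseteq\mathrm{out}(u)}f_u(S)\prod_{e\in S}x_e .
$$

Let $\Gamma:R[x]\to R$ be the $R$-linear map that sends a squarefree monomial $\prod_{e\in T}x_e$ to $\prod_vg_v(T\cap\mathrm{in}(v))$, and all other monomials to zero. Then $Z=\Gamma(\prod_uF_u)$.

For a slice $B$, define $\Gamma_B$ in the same way on polynomials in the variables located in $B$, taking the product over $v\in B$. Suppose that $B$ ranges over the slices of one coordinate, and that $P_B$ involves only variables located in $B$. Checking on monomials gives

$$
\Gamma\Big(\prod_BP_B\Big)=\prod_B\Gamma_B(P_B). \tag{4}
$$

**Step 2: choosing the cut.** For $c\in U$ and $i\le\lambda$, consider the family formed by the $i$-th wires from $u$ to $u+c$, for all $u\in U$. It has exactly one variable located at each site. Apply Lemma 6 to each of these $\lambda K$ families. The forms $\hat x_\xi$ occurring in (3) are called *exceptional*. In total there are at most $2m/J^4$ of them.

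Introduce markers $z_1,\dots,z_J$. For a wire $e$ leaving $u$, take the expression (3) for $Kx_e$, and multiply the term $x_{u+\delta}$ in its first sum by $\prod_{j:\delta_j\ne0}z_j$. Call the result $\ell_e(x,z)$, and set

$$
\widetilde F_u=\sum_{S\subseteq\mathrm{out}(u)}f_u(S)K^{m/K-|S|}\prod_{e\in S}\ell_e,\qquad
\widetilde F=\prod_u\widetilde F_u .
$$

Setting all markers to $1$ turns $\widetilde F$ into $K^m\prod_uF_u$. Writing $[z^\kappa]$ for coefficient extraction, we obtain

$$
K^mZ=\sum_\kappa\Gamma\big([z^\kappa]\widetilde F\big).
$$

Each $\ell_e$ is multilinear and of degree at most $2\rho$ in $z$. The sum is therefore restricted to $\kappa\in\{0,\dots,m\}^J$ with $\sum_j\kappa_j\le2\rho m$. Fix such a $\kappa$, and choose $j$ with

$$\kappa_j\le s:=\lfloor2\rho m/J\rfloor.$$

From now on, all slices are those of coordinate $j$.

**Step 3: factoring.** For a wire $e$ leaving a site of $B$, sort the variables of $\ell_e$ by location:

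$$
\ell_e=\ell_{e,B}+z_j\sum_{B'\ne B}\ell_{e,B'}+\sum_\phi\gamma_{e,\phi}\sum_{B'}\phi_{B'} .
$$

Here $\phi$ ranges over the exceptional forms, and the $\gamma_{e,\phi}$ are integers. The forms $\ell_{e,B'}$ and $\phi_{B'}$ involve only variables located in $B'$, and do not contain $z_j$.

In this expression, temporarily replace $\ell_{e,B'}$, for $B'\neq B$, by a new symbol $y_{e,B'}$. Replace $\phi_{B'}$ by a new symbol $\eta_{B,\phi,B'}$. There are at most $mJ$ symbols $y$ and at most $M=2m/J^2$ symbols $\eta$.

Now $\prod_{u\in B}\widetilde F_u$ is a polynomial in the symbols, whose coefficients involve only the markers and the variables located in $B$. Different slices use disjoint sets of symbols. Hence the coefficient in $\widetilde F$ of any monomial in the symbols is a single product, with one factor per slice. Each symbol itself stands for a form located in one slice. After substituting back, each monomial therefore contributes one product $\prod_BP_B(x,z)$, where the wire variables in $P_B$ are located in $B$.

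The exponent of $z_j$ equals the degree in $y$. Only monomials of degree $\kappa_j\le s$ in $y$, and of degree at most $m$ in $\eta$, can thus contribute to $[z^\kappa]$. Their number is at most $\binom{mJ+s}{s}\binom{m+M}{M}$. For each of them,

$$
[z^\kappa]\prod_BP_B=\sum_{\sum_B\kappa_B=\kappa}\ \prod_B[z^{\kappa_B}]P_B
$$

has at most $(m+1)^{J^2}$ summands. We apply (4) to each summand.

**Step 4: the estimates.** Including the choice of $\kappa$, the number of products is at most

$$
(m+1)^{J+J^2}\binom{mJ+s}{s}\binom{m+M}{M}.
$$

By $\binom ab\le(ea/b)^b$, the logarithms of the two binomial coefficients are $O(s\log J)$ and $O(mJ^{-2}\log J)$. The logarithm of the first factor is $O(m/J)$, because $m\ge J^{2J}$. Since $s=O(m\sqrt{\log J/J})$, the count is as claimed.

Finally, $P_B$ is a sum of products $\prod_{u\in B}f_u(S_u)$, each multiplied by an integer polynomial in $x$ and $z$. That polynomial has three factors: a power of $K$ not exceeding $K^m$, a coefficient extracted from a product of at most $m$ forms, and a product of at most $m$ substituted forms. In each form, the absolute values of the coefficients sum to at most $2K^3$. For the polynomial, this sum is thus at most $K^m(2K^3)^{2m}\le K^{9m}$. The map $\Gamma_B$ sends each monomial to zero or to a product $\prod_{u\in B}g_u(T_u)$, so the factors have the stated form. ∎

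#### A network for the square of an integer

This part follows [13, Section 2]. Let $J$ be the largest power of two with $K^4=J^{4J}\le n$. Then $J=\Theta(\log n/\log\log n)$ and $J\le\log_2n$. Put $\omega=\lceil n/K^2\rceil\ge K^2$ and $\beta=2^\omega$, and number the sites $0,\dots,K-1$.

Write $a<2^n$ in base $\beta$ as $a=\sum_{u,i<K}d_{ui}\beta^{u+Ki}$, and define

$$
H_u(T)=\sum_{i<K}d_{ui}T^i,\qquad H=\sum_{u<K}\beta^uH_u .
$$

Then $a=H(\beta^K)$. Since $\deg H^2<2K$, interpolation gives

$$
a^2=\sum_{t=0}^{2K-1}\mu_tH(t)^2, \tag{5}
$$

where $\mu_t$ is the value at $\beta^K$ of the $t$-th Lagrange basis polynomial. That polynomial has degree less than $2K$ and is integral at $2K$ consecutive integers, so $\mu_t\in\mathbb Z$. Moreover, $|\mu_t|\le\beta^{2K^2}=2^{O(n)}$.

For $0\le t<2K$, we have $0\le H_u(t)<\beta(2K)^K\le2^{2\omega}$. Take $\lambda=4\omega$, so that $m\le8n$, and read a subset of the wires from $u$ to $v$ as a pair of $2\omega$-bit integers. Over $R=\mathbb Z[X,Y,Y^{-1}]$, define the functions as follows.

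- Suppose that $S$ encodes $(H_u(2v),H_u(2v+1))_{v<K}$ for digits $(d_{ui})_i$ that can occur in an integer below $2^n$. These digits are then unique. Put $a^{(u)}=\beta^uH_u(\beta^K)$ and $f_u(S)=\chi(a^{(u)})X^{a^{(u)}}$. For all other $S$, put $f_u(S)=0$.
- If $T$ encodes the pairs $(A_u,A'_u)_{u<K}$, let $g_v(T)$ be $Y$ raised to the power $\mu_{2v}(\sum_u\beta^uA_u)^2+\mu_{2v+1}(\sum_u\beta^uA'_u)^2$.

The nonzero terms of $Z$ correspond bijectively to the integers $a<2^n$. The numbers $a^{(u)}$ have disjoint binary supports and sum to $a$. Together with (5), this gives $Z=\sum_a\chi(a)X^aY^{a^2}$.

Apply Lemma 7, with $D=K^m$ and $r=J$. Each elementary product is zero or a signed monomial with exponents of absolute value $2^{O(n)}$. Each factor therefore has at most $4^{m/J}$ terms, with coefficients of absolute value $2^{O(n\log n)}$. Since $m(\log J)^{3/2}/\sqrt J=O(\psi(n))$, Theorem 3 follows. ∎

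### A.3 Proof of Theorem 1

For $0\le i<n$, define

$$
\Phi_i(\theta)=-\sum_{a<2^n}(-1)^{a_i}\,4^{2a\theta-a^2}.
$$

**Lemma 8.**

1. *If $a\in\{0,\dots,2^n-1\}$ and $|\theta-a|\le1/8$, then $\Phi_i(\theta)$ is positive when $a_i=1$ and negative when $a_i=0$.*
2. *For large $n$, there are an odd $r\le\log_2n+1$ and $k\le e^{O(\psi(n))}$ such that a positive multiple of each $\Phi_i$ is a sum of at most $k$ products of $r$ factors. Each factor is a sum of at most $k$ terms $\pm2^{A\theta+A'}$, with integers $0\le A,A'<2^{n^2+3}$.*

*Proof.* In the first claim, the absolute values of the other terms, divided by that of the term $a$, sum to at most $2\sum_{t\ge1}4^{-t^2+t/4}<1$.

For the second claim, apply Theorem 3 with $\chi(a)=(-1)^{a_i}$, negate one factor of each product, and substitute $X=16^\theta$ and $Y=1/4$. Expand each integer coefficient in binary, which multiplies the number of terms by at most $n^2$. Multiply every factor by $2^{2^{n^2+1}}$ to make the $A'$ nonnegative. If $r$ is even, append the factor $1$. ∎

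A *$(k,r)$-expression of depth 1* is a sum of at most $k$ functions $ce^{a\theta}$, with $a,c\in\mathbb R$ and $c\neq0$. One of depth $j+1$ is a sum of at most $k$ products of $r$ expressions of depth $j$. Let $\mathcal N_L(\theta)$ be the GNN with $d=1$ and $q=2$ given by

$$
h_v^{(1)}=\tanh(\theta\alpha_1(v)+\alpha_2(v)),\qquad
h_v^{(t)}=\tanh\Big(\sum_{u\in\mathsf{ne}(v)}h_u^{(t-1)}\Big)\quad(2\le t\le L),
$$

with output $\sum_vh_v^{(L)}$. Negating all the attributes negates all its features.

**Lemma 9.** *Let $r$ be odd, let $F$ be a $(k,r)$-expression of depth $L$, and let $\Theta\subset\mathbb R$ be a finite set on which $F\ne0$. There is an attributed forest with at most $(2^{r+1}kr)^L$ nodes on which the output of $\mathcal N_L(\theta)$ has the sign of $F(\theta)$, for every $\theta\in\Theta$.*

*Proof.* For each expression $F$ of depth $j$, we build a forest whose attributes depend on $\epsilon>0$. Its nodes have heights $0,\dots,j-1$, and its edges join consecutive heights. The roots have height $j-1$, and only nodes of height $0$ have nonzero attributes. We show that, on $\Theta$,

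$$
\sum_{v\text{ root}}h_v^{(j)}=c_j\,\epsilon^{r^{j-1}}\big(F(\theta)+o(1)\big)\qquad(\epsilon\to0), \tag{6}
$$

where $c_j\ne0$ does not depend on $F$. In any such forest, induction on $t$ shows that a node of height $i$ has $h^{(t)}=0$ for $1\le t\le i$.

Let $j=1$. For a term $ce^{a\theta}$ with $c>0$, take two isolated nodes with attributes $\frac12(a,\log(\epsilon c))$ and $-\frac12(a,\log(\epsilon c/2))$. Since $\tanh(\frac12\log y)=-1+2y+O(y^2)$, their features sum to $\epsilon ce^{a\theta}+O(\epsilon^2)$. For $c<0$, use $|c|$ and negate the attributes. This proves (6) with $c_1=1$.

For the induction step, take each product $F_1\cdots F_r$ in $F$ and each $S\subseteq[r]$. Create a new root, and join it to all the roots of fresh copies of the forests of $F_i$, $i\in S$. Multiply the attributes in these copies by $(-1)^{r-|S|}$. The new root has zero features through layer $j$, so it does not affect the other nodes through layer $j+1$. Equation (2) now gives (6), with $c_{j+1}=\tau_rc_j^r$.

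Let $G$ be the forest obtained at depth $L$. Add a disjoint copy of $G$ with its roots deleted and its attributes negated. The roots do not affect the other nodes through layer $L$, so all contributions to the output cancel except those of the roots. If $c_L<0$, negate all attributes. For small $\epsilon$, the signs are as required.

The size is at most $2k$ at depth 1. This bound is multiplied by at most $2^{r+1}kr$ at each step, and is finally doubled. ∎

Apply Lemma 9 to the expressions of Lemma 8, with $L=2$ and $\Theta=\{0,\dots,2^n-1\}$. We obtain graphs $G_0,\dots,G_{n-1}$ with $e^{O(\psi(n))}$ nodes, such that $\mathcal N_2(a)$ accepts $G_i$ exactly when $a_i=1$. These graphs are shattered, and (1) gives the bound for $\mathsf{tanh}$. The bound for $\mathsf{logsig}$ follows from the next lemma.

In an *extended GNN*, each channel of each layer has its own activation, chosen from $x$, $e^x$, $\tanh x$, $x^2$ and the step function $\mathbf 1[x>0]$.

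**Lemma 10.** *Consider an extended GNN of width $d$, and finitely many graphs on which no step unit receives the argument $0$. For $\sigma\in\{\mathsf{tanh},\mathsf{logsig}\}$, its outputs on these graphs can be approximated arbitrarily well by a $\sigma$-GNN of the same depth and of width $2d+1$. If no squares are used, width $d+1$ suffices.*

*Proof.* Write $\varsigma=\mathsf{logsig}$. We have $\tanh x=2\varsigma(2x)-1$ and, as $T\to\infty$,

$$
4T\big(\varsigma(x/T)-\tfrac12\big)\to x,\qquad e^T\varsigma(x-T)\to e^x,\qquad \varsigma(Tx)\to\mathbf 1[x>0].
$$

The limits are locally uniform, away from $0$ in the last case. Each activation other than the square is therefore a limit of functions $c_1\sigma(c_2x+c_3)+c_4$. The square needs two such functions, since $T^2(e^{x/T}+e^{-x/T}-2)\to x^2$.

Add to each layer a channel with a constant nonzero value. Each approximating feature is then a linear function of the $\sigma$-channels. This linear map commutes with sums over nodes, so it can be absorbed into the next weights. Convergence follows layer by layer. ∎

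This completes the proof of Theorem 1. The same replacement of units applies to feedforward networks.

### A.4 Proof of Theorem 2

Fix positive integers $R$ and $d'$.

**Reading $Rn$ bits.** Put $P=2^{n+4}$. Encode $n$-bit integers $a^{(1)},\dots,a^{(R)}$ as $\theta_1=\sum_ja^{(j)}P^{1-j}$, and define $\theta_{j+1}=P(\theta_j-a^{(j)})$. Then $0\le\theta_j-a^{(j)}\le1/8$.

Three feedforward layers recover all the bits of $a^{(j)}$ from $\theta_j$. The first computes the exponential terms of Lemma 8. The second applies (2) to each product, with every factor multiplied by a small $\epsilon$ having the sign of $\tau_r$. The third applies step units to the resulting sums. There are finitely many inputs, so one $\epsilon$ gives the correct nonzero signs for all of them. An identity unit carries $\theta_j$, and $\theta_{j+1}$ is affine in $\theta_j$ and the recovered bits.

Repeat this $R$ times, carry any chosen bit to the output, subtract $1/2$, and replace all units by $\tanh$ units. For each of the $Rn$ bits, we obtain a layered $\tanh$ network whose sign on the input $\theta_1$ gives that bit. These networks have a common depth $O(R)$, and $Re^{O(\psi(n))}$ connections each.

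**Evaluating a network given as a graph.** Subdivide each connection by a new node, and number the levels so that the input has level $0$. Each node $v$ of level $t\ge1$ receives three attributes $(t,\alpha_v,\beta_v)$. On a subdividing node, $\alpha_v$ is the weight of the connection and $\beta_v=0$. On a neuron, $\alpha_v=1$ and $\beta_v$ is its bias. The input node receives $(0,i,j)$, where $(i,j)\in[Rd']\times[d']$ is an address.

An extended GNN keeps the attributes in identity channels, together with a register $y_v$. Suppose that initially $y_v=\theta_1$ at the input node and $y_v=0$ elsewhere. In phase $t=1,2,\dots$, perform

$$
y_v\leftarrow\mathbf 1[v\text{ has level }t]\cdot\phi_t\Big(\alpha_v\sum_{u\in\mathsf{ne}(v)}y_u+\beta_v\Big),
$$

where $\phi_t$ is the identity for odd $t$ and $\tanh$ for even $t$. The indicator is a difference of two steps with half-integer thresholds, and $4xy=(x+y)^2-(x-y)^2$. A phase thus takes $O(1)$ layers and channels. After phase $t$, the nodes of level $t$ hold their correct values and all other registers are zero. At the end, $\sum_vy_v$ is the output of the encoded network.

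**Initializing the register.** Store a table $(\theta_{ij})$ of size $Rd'\times d'$ in the weights, as follows. First multiply the last two attributes by the indicator of level $0$, so that every other node has address $(0,0)$. Use step units to compute the one-hot vector of $j$. In each of $R$ phases, multiply this vector by one $d'\times d'$ block of the table, placed inside $\mathbf W_{\rm comb}$. Multiply each result by the indicator that its row is $i$, and add it to $y_v$. This takes $O(R)$ layers and $O(d')$ channels. It sets $y_v=\theta_{ij}$ at the input node and $y_v=0$ elsewhere.

There is one graph for each address and each bit, and the table can be chosen to give these $R^2d'^2n$ graphs any labels. By Lemma 10, they are shattered by $\sigma$-GNNs of depth $O(R)$ and width $O(d')$. Take $R$ and $d'$ to be small constant multiples of $L$ and $d$, padding with identity layers, unused channels and zero attributes. Since $R\le\sqrt N$, equation (1) permits $n=\Omega(\Lambda(N))$. Finally, $\bar p=O(Ld^2)$, so $R^2d'^2n=\Omega(\bar pL\Lambda(N))$. ∎

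### A.5 Proof of Theorem 4

**The trees.** Fix $i<n$ and take the expression for $\Phi_i$ in Lemma 8. For every product and every $S\subseteq[r]$, create a *center*. Join it to one *term node* for each term of each factor indexed by $S$. The value of this node is its term multiplied by $(-1)^{r-|S|}$, and so has the form $\pm2^{A\theta+A'}$. By (2), for a sufficiently small $\epsilon$ having the sign of $\tau_r$, the quantity

$$
\sum_{v\text{ center}}\tanh\Big(\epsilon\sum_{u\text{ term node of }v}\mathrm{value}(u)\Big) \tag{7}
$$

has the sign of $\Phi_i(\theta)$, for all $i<n$ and all $\theta\in\{0,\dots,2^n-1\}$.

We now encode $A$ and $A'$ by degrees. Put $\ell=n^2+3$. Let $P$ and $P'$ be the polynomials of degree less than $\ell$ whose coefficients are the binary digits of $A$ and the ternary digits of $A'$. Define

$$
\nu(z)=z(z-1)\big[(z-3)P(z)+(z-2)P'(z)\big]=\sum_{j=1}^{\ell+2}\nu_jz^j .
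$$

Then $|\nu_j|\le20$, $\nu(1)=0$, $\nu(2)=-2A$ and $\nu(3)=6A'$.

For each $1\le j\le\ell+2$, give the term node $20+\nu_j$ new neighbors, each with $j-1$ pendant leaves. Since $\nu(1)=0$, the term node now has degree $\Delta=20(\ell+2)+1$. If its value is negative, attach one more pendant leaf to it.

Pad each center with at least two pendant leaves, so that all centers in all $n$ graphs have the same degree $\Delta'\ge\Delta+2$. Order the centers of each graph, and identify a pendant leaf of each center with a pendant leaf of the next. The result is a tree with $e^{O(\psi(n))}$ nodes.

Positive term nodes, negative term nodes and centers have degrees $\Delta$, $\Delta+1$ and $\Delta'$, respectively. All other degrees are smaller than $\Delta$. At a term node $v$,

$$
\sum_{u\in\mathsf{ne}(v)}z^{\deg u}=\nu(z)+20\sum_{j=1}^{\ell+2}z^j+z^{\Delta'}+z\,\mathbf 1[v\text{ is negative}].
$$

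For each sign, $A$ and $A'$ are therefore fixed affine functions of these sums at $z=2$ and $z=3$. Denote the values of these functions at an arbitrary node $v$ by $A_v^\pm$ and $A_v'^{\,\pm}$.

**The network.** In the first layer, aggregation gives $\deg v$. Five channels compute $2^{\deg v}$, $3^{\deg v}$, and the steps at $\Delta-\frac12$, $\Delta+\frac12$ and $\Delta+\frac32$. The indicators $I_v^+$, $I_v^-$ and $I_v^0$ of positive term nodes, negative term nodes and centers are linear in these steps.

The second layer copies $I_v^0$ and computes

$$
E_v^\pm=\exp\big((A_v^\pm\theta+A_v'^{\,\pm})\log2-M(1-I_v^\pm)\big).
$$

As $M\to\infty$, the difference $E_v^+-E_v^-$ tends to the value of $v$ at term nodes, and to zero elsewhere.

The third layer computes

$$
\tanh\Big(\epsilon\sum_{u\in\mathsf{ne}(v)}(E_u^+-E_u^-)+M(1-I_v^0)\Big)
\quad\text{and}\quad
\tanh\big(M(1-I_v^0)\big),
$$

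and the readout sums their difference over all nodes. At a node that is not a center, both channels tend to $1$. The output therefore tends to (7).

For large $M$, this extended GNN of width 5 shatters the $n$ trees as $\theta$ varies. Lemma 10 gives width 6, and (1) gives the bound in $N$. For the statement on colors, take $N=\lfloor\sqrt C\rfloor$. ∎

### A.6 Proof of Theorem 5

Assume that $\mathsf{VP}=\mathsf{VNP}$. By Valiant's criterion, the polynomials

$$
P_n=\sum_{a<2^n}\ \prod_{j<n}y_{j,a_j}\prod_{j<2n}u_{j,(a^2)_j}
$$

form a family in $\mathsf{VNP}$, and hence in $\mathsf{VP}$. They are homogeneous of degree $3n$. Thus $P_n$ is an entry of a product of $3n$ matrices of order $W=n^{O(\log n)}$, whose entries are linear forms.

Substitute $y_{j,0}=u_{j,0}=1$, $y_{j,1}=16^{2^j\theta}$ and $u_{j,1}=4^{-2^j}$, except that $y_{i,0}=-1$. This turns $P_n$ into $\Phi_i$, and each matrix entry into a sum of at most $6n$ exponentials.

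Let $r$ be the least odd integer with $r^L\ge3n$. Pad the product with identity matrices to length $r^L$, and put $k=(6nW)^r$. An entry of a product of $r$ consecutive matrices is a $(k,r)$-expression of depth 1. An entry of a product of $r^{j+1}$ matrices is a sum of $W^{r-1}$ products of $r$ factors, each of which is an entry of a product of $r^j$ matrices. Hence $\Phi_i$ is a $(k,r)$-expression of depth $L$.

Lemma 8(1), Lemma 9 and Lemma 10 now give $n$ graphs with $\exp O_L(n^{1/L}\log^2n)$ nodes that are shattered at depth $L$ and width 2. Consequently,

$$
\mathsf{VCdim}_\sigma(L,2,2;N)=\Omega_L\!\left(\frac{(\log N)^L}{(\log\log N)^{2L}}\right),
$$

which contradicts the assumed upper bound. ∎
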